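# On the Consistency of Local Search for Learning Latent Trees by Balanced Minimum Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local search for the structure of a latent tree model under the balanced minimum evolution criterion. The standard search uses nearest neighbor interchanges. It has been conjectured to be consistent: given exact tree distances, it should reach the true tree from every starting tree. We disprove this conjecture with an explicit instance on 1196 leaves, which has a strict local optimum in which every internal edge is wrong. More generally, no search whose moves change $o(\log n)$ edges is consistent on $n$ leaves, and no search whose moves change a bounded number of edges is consistent even when all true edges have equal length. We complement this with a positive result. Subtree regrafts of radius $O(\log(D/f)+\log\log n)$ always suffice, where $D$ is the internal diameter and $f$ is the shortest internal edge length. This guarantee tolerates estimation error and gives a polynomial mixing time for the associated Metropolis chain.

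## 1 Introduction

We study the problem of *learning a latent tree from pairwise distances*. Let $T^*$ be an unknown unrooted binary tree with leaf set $[n]$, $n\ge4$, and edge lengths $\lambda_e>0$. The input is the tree metric

$$d_{ij}=\sum_{e\in \mathrm{path}(i,j)}\lambda_e,\qquad i,j\in[n], \tag{1}$$

or an estimate of it, and the goal is to recover $T^*$. For example, in a Gaussian or symmetric binary latent tree model with edge correlations $e^{-\lambda_e}$, the observed variables satisfy $d_{ij}=-\log \mathrm{Corr}(x_i,x_j)$ (Choi et al., 2011).

The *balanced minimum evolution* (BME) criterion gives a candidate tree $T$ the score

$$\ell(T)=\sum_{i<j}2^{1-\tau_{ij}(T)}\,d_{ij}, \tag{2}$$

where $\tau_{ij}(T)$ is the number of edges between $i$ and $j$ in $T$ (Pauplin, 2000). Under (1), the unique minimizer of $\ell$ is $T^*$ (Desper and Gascuel, 2004). Neighbor joining is a greedy method for this criterion (Gascuel and Steel, 2006). The program FastME minimizes it by local search, using either nearest neighbor interchanges (NNI) or subtree prune and regraft (SPR) moves. The NNI version, introduced by Desper and Gascuel (2002), is known as BNNI. FastTree (Price et al., 2010) uses a variant of the criterion with NNI moves and short regrafts.

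On the basis of simulations, both searches were conjectured to be *consistent*, meaning that on input (1) they end at $T^*$ from every starting tree. Bordewich et al. (2009) proved this for unrestricted SPR moves and left the NNI case open. To the best of our knowledge it has remained open since. Our contributions are as follows.

1. We show that BNNI is not consistent. For every $r$ we construct a tree metric on $2^{O(r)}$ leaves, together with a tree that has no correct internal edge and scores strictly better than every other tree within $r$ edge changes (Theorem 1). For NNI, 1196 leaves suffice.

2. We show that the failure does not depend on unequal edge lengths. For every $r$, it also occurs when all true edges have length one (Theorem 2).

3. We show that short regrafts restore consistency. Every wrong tree has an SPR move of radius $O(\log(D/f)+\log\log n)$ that lowers its score by at least $f/4$ (Theorem 3). This margin gives robustness to estimation error and a polynomial mixing time (Corollary 1).

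### 1.1 Comparison with Prior Related Works

The closest work is Bordewich et al. (2009), whose SPR guarantee also holds under small perturbations of the distances. Pardi et al. (2010) determined the error tolerance of the global minimizer of (2). Bordewich and Mihaescu (2013) gave guarantees for individual edges, for greedy insertion and for searches with long-range moves. Haws et al. (2011) showed that SPR neighbors are adjacent on the BME polytope. None of these results decides whether moves of bounded range suffice. Table 1 summarizes the comparison.

Our positive result builds on the idea, used by Bordewich et al. (2009), of regrafting a subtree beside a true relative. In their argument the relative can be arbitrarily far away. We find a nearby relative and bound the harm done to the other true edges.

For the parsimony criterion with perfect data, Urheim et al. (2016) showed that NNI search can stall while SPR search cannot. Štefankovič and Vigoda (2011) used parsimony to prove rapid mixing of an SPR chain when all branches are very short. Parsimony does not reward bringing two separated relatives one step closer, whereas the weights in (2) always do. A trap for BME must therefore resist an attraction that acts at every distance. For a fixed true topology, Dagan et al. (2022) study the likelihood landscape over the parameters of a Gaussian latent tree. Our question concerns the topology.

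**Table 1.** Consistency of local search for BME.

| Paper | Moves | Class of inputs | Consistent |
|---|---|---|---|
| Bordewich et al. (2009) | all SPR moves | all tree metrics | yes |
| Bordewich et al. (2009) | NNI | all tree metrics | left open |
| **Theorem 1** | NNI, or any moves of radius $o(\log n)$ | all tree metrics | no |
| **Theorem 2** | NNI, or any moves of radius $o(\log\log n)$ | equal edge lengths | no |
| **Theorem 3** | SPR of radius $O(\log(D/f)+\log\log n)$ | all tree metrics | yes |

## 2 Balanced Minimum Evolution

### 2.1 Preliminaries

All trees are binary. Deleting an edge leaves two *pendant subtrees*, each rooted at an endpoint of that edge. We identify a pendant subtree with its leaf set. The resulting bipartition of the leaves is a *split*, which we name by either of its sides. An edge or split is *internal* if both sides have at least two leaves.

In a rooted tree, a vertex at depth $t$ has *mass* $2^{-t}$. The masses of the leaves sum to one. The *fraction* of a leaf set $S$ in a rooted tree is the total mass of its leaves that lie in $S$.

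For disjoint leaf sets $A,B$, write $w_T(A,B)=\sum_{i\in A,j\in B}2^{1-\tau_{ij}(T)}$. If $A$ and $B$ are pendant subtrees whose roots are $\tau(A,B)$ edges apart, then summing the masses gives

$$w_T(A,B)=2^{1-\tau(A,B)}. \tag{3}$$

Define the *cost* of $S$ as $c_S(T)=w_T(S,S^c)$. If $S_e$ denotes the split of the true edge $e$, then (1) and (2) give

$$\ell(T)=\sum_{e\in T^*}\lambda_e\,c_{S_e}(T). \tag{4}$$

For a tree on a subset of the leaves, $c_S$ refers to the restriction of $S$ to that subset. The next lemma collects standard properties of balanced averages in the form that we need.

**Lemma 1.** *Let $S$ be a nonempty proper subset of the leaves of $T$.*

*(a) If $S$ is a disjoint union of pendant subtrees $Z_1,\dots,Z_q$, then $c_S(T)=q-\sum_{a<b}2^{2-\tau(Z_a,Z_b)}$.*

*(b) Let $Z,P,Q$ be the three pendant subtrees at a vertex, and let $z,p,q$ be the fractions of $S$ in them. Let $T-Z$ be obtained by deleting $Z$ and suppressing that vertex. Then*

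$$c_S(T)=c_S(T-Z)+\kappa_S(Z)+(z-p)(z-q),$$

*where $\kappa_S(Z)$ depends only on $S$ and the rooted tree $Z$, and is zero if $Z$ is a leaf.*

*(c) Deleting leaves does not increase $c_S$. Moreover, $c_S(T)=1$ if $S$ is a split of $T$, and $c_S(T)\ge3/2$ otherwise.*

In particular, the edges incident to leaves contribute the same amount to (4) for every $T$.

### 2.2 Local Moves

Let $\Delta(T,T')$ be the number of splits of $T$ that are not splits of $T'$. This quantity is symmetric, and we call it the *radius* of a move from $T$ to $T'$. An SPR move detaches a pendant subtree $Z$ and attaches it to an edge of $T-Z$. Its radius is the number of vertices of $T-Z$ that $Z$ passes. The NNI moves are exactly the moves of radius one.

**Definition 1.** A tree $T_0\ne T^*$ is an *$r$-trap* if $\ell(T)>\ell(T_0)$ for every $T$ with $1\le\Delta(T_0,T)\le r$.

A search started at an $r$-trap never leaves it, even if it examines all sequences of $r$ interchanges and all regrafts of radius at most $r$.

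## 3 Inconsistency of Local Search

### 3.1 Construction

The *comb* on rooted trees $X_1,\dots,X_q$ consists of a path $v_2,\dots,v_{q-1}$, called the *spine*, with $X_i$ attached to $v_i$. The two end trees $X_1$ and $X_q$ are attached to $v_2$ and $v_{q-1}$.

Fix integers $k,m\ge2$. For each $a\in\{k+1,\dots,3k\}$, create $m+2$ leaves: *spacers* $b_{a,1},\dots,b_{a,m}$, a *tip* $t_a$, and an *anchor* $s_a$. Thus $n=2k(m+2)$. Call $a$ *left* if $a\le 2k$ and *right* otherwise. Put $\bar a=a+2k$ for left $a$, and $\bar a=a-2k$ for right $a$.

**The wrong tree.** Let $T_0$ be the comb on $X_1,\dots,X_{4k}$, where $X_{\bar a}=s_a$ and $X_a$ is the *arm*

$$X_a=(b_{a,1},(b_{a,2},\dots,(b_{a,m},t_a)\dots)).$$

Its internal splits are the *spine splits* $P_h$ and the *arm splits* $A_{a,j}$:

$$P_h=X_1\cup\dots\cup X_h\quad(2\le h\le4k-2),$$

$$A_{a,j}=\{b_{a,j+1},\dots,b_{a,m},t_a\}\quad(0\le j\le m-1).$$

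We call $A_{a,0}$ the *stem* of arm $a$. Let $\tau_a\le m+2k+2$ be the number of edges between $t_a$ and $s_a$ in $T_0$.

**The true tree.** Let $T^*$ be the comb on the concatenation of blocks $Y_1,\dots,Y_{4k}$. The block $Y_{\bar a}$ is the single two-leaf tree $(s_a,t_a)$. The block $Y_a$ is the list of single leaves $b_{a,1},\dots,b_{a,m}$, in this order for left $a$ and in reverse order for right $a$.

Given $L>0$ and a bounded positive sequence $\delta_1,\delta_2,\dots$, the internal edges of $T^*$ have the following lengths.

- The *long* edge between $Y_h$ and $Y_{h+1}$, for $2\le h\le 4k-2$, has length $L$.
- The *short* edge between $b_{a,j}$ and $b_{a,j+1}$ has length $\delta_j$.
- The *twin* edge that cuts off $\{s_a,t_a\}$ has length $2^{\tau_a-2}$.

The edges incident to leaves have length one.

The twin lengths are chosen so that shortening a tip-to-anchor path by one edge gains $1$, while lengthening it by one edge loses $1/2$. The long edges keep the spine in place, and the short edges keep each tip at the bottom of its arm. The remaining way to improve $T_0$ is to merge an arm into the spine. That adds a vertex to the spine, and so it lengthens the tip-to-anchor paths of all $k$ arms in the opposite half. In this way the two halves hold each other in place.

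### 3.2 Existence of Traps

For $r\ge1$ and $j\ge0$, define

$$\Gamma_j=\sum_{i>j}\delta_i\,2^{-i}\bigl(2^{\min\{r,\,i-j\}}-1\bigr).$$

This sequence is nonincreasing in $j$. Let $\Lambda$ be the total length of the long and short edges.

**Lemma 2 (Trap criterion).** *Suppose that $m>r$ and*

$$L/2\ \ge\ 2k(2^r-1)+r\Gamma_0+\tfrac14, \tag{5}$$

$$(k-r+1)/2\ \ge\ r(2^r-1+\Gamma_0)+\tfrac14, \tag{6}$$

$$\delta_j(1-2^{-j})/2\ \ge\ 2^r-1+\Gamma_j+\tfrac14\qquad\text{for all } j\ge1. \tag{7}$$

*Then every $T$ with $1\le\Delta(T_0,T)\le r$ satisfies*

$$\ell(T)-\ell(T_0)\ \ge\ \tfrac14-4k\Lambda\,2^{r-m}.$$

Conditions (5)–(7) do not involve $m$, and $\Lambda$ grows only linearly in $m$. One can therefore choose $\delta$, $k$, $L$ and $m$ in that order.

**Theorem 1 (Inconsistency).** *For every $r\ge1$ there is a binary tree $T^*$ with positive integer edge lengths and $n=O(r^2\,32^r)$ leaves whose metric has an $r$-trap. The trap shares no internal split with $T^*$. For $r=1$ one can take $n=1196$. In particular, BNNI is not consistent.*

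The twin edges in this construction are much longer than the other edges. The next theorem removes that feature, at the price of more leaves.

**Theorem 2 (Equal edge lengths).** *For every $r\ge1$ there is a binary tree $T^*$ with $n\le2^{2^{O(r)}}$ leaves and all edge lengths equal to one, and a tree $T_0$ sharing no internal split with it, such that*

$$\ell(T)\ge\ell(T_0)+\tfrac18\qquad\text{whenever }1\le\Delta(T_0,T)\le r.$$

**Remark 1.** A trap is defined by finitely many strict inequalities, so it persists under small perturbations of $d$. With any strongly consistent distance estimator, the search started at $T_0$ almost surely returns $T_0$ for all large sample sizes.

**Remark 2.** The lengths of the edges incident to leaves do not affect score differences. In Theorem 1 they can be chosen to make $d$ an ultrametric, so the failure also occurs for hierarchical clustering with perfect input.

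## 4 Consistency through Short Regrafts

We now return to an arbitrary true tree. Let $f$ be the smallest length of an internal edge of $T^*$, and let $D$ be the largest length of a path of internal edges. Define

$$h=\bigl\lceil\log_2\bigl(40\,(D/f)\log_2n\bigr)\bigr\rceil .$$

**Theorem 3 (Improving move).** *Under (1), every $T\ne T^*$ has an SPR neighbor $T'$ with $\Delta(T,T')\le2h$ and $\ell(T')\le\ell(T)-f/4$.*

Call an SPR move of radius at most $2h$ a *short regraft*. There are fewer than $4n$ pendant subtrees, and each has fewer than $2^{2h+2}$ targets. Hence a tree has at most

$$B:=n\,2^{2h+4}=O\bigl(n(D/f)^2\log^2n\bigr)$$

short regrafts. When $D/f$ is polylogarithmic, as for balanced trees with comparable edge lengths, the radius is $O(\log\log n)$ and $B$ is nearly linear in $n$. The full SPR neighborhood has quadratic size.

Now let $\hat d$ be an estimate of $d$, and let $\hat\ell$ be the score (2) computed from $\hat d$. For $\beta>0$, let $\pi(T)\propto e^{-\beta\hat\ell(T)}$. Consider the Metropolis chain that proposes each tree reachable by a short regraft with probability $1/(2B)$, accepts with probability $\min\{1,\pi(T')/\pi(T)\}$, and otherwise stays put.

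**Corollary 1.** *Suppose that $\max_{i,j}|\hat d_{ij}-d_{ij}|\le f/24$.*

*(a) Every descent on $\hat\ell$ by short regrafts ends at $T^*$. Steepest descent takes at most $8nD/f$ moves.*

*(b) If $\beta\ge(16/f)\log B$, then $\pi(T^*)\ge1-1/B$. From any starting tree, the chain is within total variation distance $\eta$ of $\pi$ once the number of steps is at least*

$$\frac{64BnD}{f}\Bigl(\beta nD+\log\frac2\eta\Bigr).$$

**Remark 3.** In the instance of Theorem 2 with $\hat d=d$, a Metropolis chain with symmetric proposals of radius at most $r$ leaves $T_0$ with probability at most $e^{-\beta/8}$ per step. Also $\pi(T_0)\le1/2$, because $\pi(T_0)\le\pi(T^*)$. The chain therefore needs at least $e^{\beta/8}/4$ steps to come within distance $1/4$ of $\pi$. The bound in Corollary 1 is linear in $\beta$.

## 5 A Numerical Instance

For $r=1$, take

$$k=23,\qquad m=24,\qquad L=113,\qquad \delta_1=15,\qquad\delta_2=6,\qquad\delta_j=4\ \ (j\ge3).$$

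Then $n=46\cdot26=1196$. We have $\Gamma_0=10$, $\Gamma_1=5/2$, and $\Gamma_j=4\cdot2^{-j}$ for $j\ge2$. Table 2 checks (5)–(7).

**Table 2.** Lower bounds on the increase in score under one NNI, before the error term of Lemma 2.

| Split removed | Condition | Increase |
|---|---|---|
| spine split | (5) | $113/2-46-10=1/2$ |
| stem | (6) | $23/2-1-10=1/2$ |
| $A_{a,1}$ | (7) | $15/4-1-5/2=1/4$ |
| $A_{a,2}$ | (7) | $9/4-1-1=1/4$ |
| $A_{a,j}$, $j\ge3$ | (7) | $1-6\cdot2^{-j}\ge1/4$ |

Here $\Lambda=89\cdot113+46\cdot105=14887$, so the error term is $92\cdot14887/2^{23}<1/6$. Every NNI neighbor of $T_0$ therefore has score greater than $\ell(T_0)+1/12$.

## 6 Conclusion

Local search for balanced minimum evolution with nearest neighbor interchanges is not consistent. No fixed radius repairs it, even for equal edge lengths, while regrafts of radius $O(\log(D/f)+\log\log n)$ do.

Like the conjecture, our negative results concern arbitrary starting trees. They do not apply to a search initialized by neighbor joining, which is already correct on exact input. We have also not determined the smallest sufficient radius. For equal edge lengths, our bounds place it between order $\log\log n$ and order $\log n$. It would be interesting to know whether radius $O(\log n)$ suffices for all edge lengths, and how small an NNI trap can be.

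## Appendix A: Proofs of Main Results

### A.1 Proof of the Trap Criterion (Lemma 2)

Fix $T$ with $1\le\Delta(T_0,T)\le r$. A split of $T_0$ is *lost* if it is not a split of $T$, and *retained* otherwise. An arm is *damaged* if one of its arm splits is lost. At most $r$ arms are damaged.

**Step 1: accounting for the tips.** At least $m-r\ge1$ splits of arm $a$ are retained. Let $A$ be the largest of them. In $T$, the path from $t_a$ to the root of $A^c$ contains the edges of all these splits and the edge at $t_a$. By (3),

$$w_T(\{t_a\},X_a^c)\le 2^{r-m}. \tag{8}$$

The same bound holds for $T_0$. For any $K\subseteq S$, the definition of cost gives

$$c_S(T)=c_{S\setminus K}(T)+c_K(T)-2\,w_T(K,S\setminus K). \tag{9}$$

Let $e$ be a long or short edge. For every arm whose tip is separated by $e$ from all of its spacers, move the tip to the side of its spacers. Call the resulting bipartition $S_e^\flat$. For a twin edge, put $S^\flat_e=S_e$.

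Apply (9) to one tip at a time, with $S$ the side containing that tip and $K=\{t_a\}$. Then $c_K=1$ in every tree, and $S\setminus K\subseteq X_a^c$. At most $2k$ tips are moved, so (8) gives

$$c_{S_e}(T)-c_{S_e}(T_0)\ \ge\ c_{S_e^\flat}(T)-c_{S^\flat_e}(T_0)-4k\,2^{r-m}$$

for each long or short edge. By (4), it remains to prove that

$$R:=\sum_{e\text{ internal}}\lambda_e\bigl(c_{S^\flat_e}(T)-c_{S^\flat_e}(T_0)\bigr)\ \ge\ \tfrac14 .$$

**Step 2: long edges.** For the long edge between $Y_h$ and $Y_{h+1}$, we have $S^\flat_e=P_h$. By Lemma 1(c), its contribution to $R$ is zero if $P_h$ is retained, and at least $L/2$ if $P_h$ is lost.

**Step 3: short edges.** We treat a left arm $a$; right arms are symmetric. Drop the index $a$ from its leaves and arm splits, and let $o$ be the leaf $X_1$. For the short edge between $b_j$ and $b_{j+1}$, the bipartition $S^\flat_e$ is

$$U_j=A_j\cup(X_{a+1}\cup\dots\cup X_{4k}).$$

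In $T_0$ this is a union of two pendant subtrees whose roots are $j+2$ edges apart. By Lemma 1(a),

$$c_{U_j}(T_0)=2-2^{-j}. \tag{10}$$

Let $\nu_j$ be the number of lost splits among $A_0,\dots,A_{j-1}$. Restrict $T$ to the leaves $\{o,s,b_1,\dots,b_j,t\}$. On these leaves $U_j$ becomes $\{s,t\}$. The $j-\nu_j$ retained splits restrict to distinct internal splits that separate $s$ from $t$. Hence $s$ and $t$ are at least $j-\nu_j+2$ edges apart in the restricted tree. Lemma 1(a) and (c) give

$$c_{U_j}(T)\ge2-2^{\nu_j-j}. \tag{11}$$

Next suppose that $j\ge1$, that $A_0,\dots,A_{j-1}$ are retained, and that $A_j$ is lost. Then $A_{j-1}=\{b_j\}\cup A_j$ is a pendant subtree of $T$, and $b_j$ is not a child of its root. Choose $u\in A_j$ below the same child as $b_j$, and $v\in A_j$ below the other child.

Restrict $T$ to $\{o,s,b_1,\dots,b_j,u,v\}$. The restrictions of $A_0,\dots,A_{j-1}$, together with the split $\{b_j,u\}$, determine this tree. It is the comb on

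$$o,\ s,\ b_1,\ \dots,\ b_{j-1},\ v,\ b_j,\ u .$$

Here $U_j$ becomes $\{s,u,v\}$, and $\tau_{sv}=j+2$, $\tau_{su}=j+3$, $\tau_{uv}=3$. Therefore

$$c_{U_j}(T)\ \ge\ 3-2^{-j}-2^{-j-1}-\tfrac12\ =\ c_{U_j}(T_0)+\tfrac12(1-2^{-j}). \tag{12}$$

If $j\ge0$ is the smallest index of a lost split of the arm, then $\nu_i=0$ for $i\le j$, and $\nu_i\le\min\{r,i-j\}$ for $i>j$. By (10)–(12), the total contribution to $R$ of the short edges of an arm is at least

- $0$, if the arm is undamaged;
- $-\Gamma_0$, in every case;
- $\delta_j(1-2^{-j})/2-\Gamma_j$, if its smallest lost index is $j\ge1$.

**Step 4: twin edges.** Let $\tau_a'$ be the number of edges between $s_a$ and $t_a$ in $T$. By Lemma 1(a), the twin edge of arm $a$ contributes

$$2^{\tau_a-2}\bigl(2^{2-\tau_a}-2^{2-\tau_a'}\bigr)=1-2^{\tau_a-\tau_a'}.$$

The number of edges between two leaves equals the number of splits that separate them. Hence $\tau_a'\ge\tau_a-r$, and the contribution is always at least $-(2^r-1)$. If arm $a$ is undamaged and no spine split is lost, then $\tau'_a\ge\tau_a$ and the contribution is nonnegative.

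Suppose in addition that an arm $a'$ in the opposite half has lost its stem. Both $P_{a'-1}$ and $P_{a'}$ separate $s_a$ from $t_a$, and their edges are adjacent in $T_0$. They are not adjacent in $T$, since otherwise the third edge at their common vertex would cut off $A_{a',0}$. An edge of $T$ between them is a new split separating $s_a$ from $t_a$. Thus $\tau_a'\ge\tau_a+1$, and the contribution is at least $1/2$.

**Step 5: summing the contributions.** There are three cases.

*A spine split is lost.* Then $R\ge L/2-2k(2^r-1)-r\Gamma_0$, which is at least $1/4$ by (5).

*No spine split is lost, but a stem is lost.* At least $k-r+1$ arms in the opposite half are undamaged. Hence $R\ge(k-r+1)/2-r(2^r-1+\Gamma_0)$, which is at least $1/4$ by (6).

*No spine split and no stem is lost.* Undamaged arms contribute nonnegatively. A damaged arm with smallest lost index $j\ge1$ contributes at least $\delta_j(1-2^{-j})/2-\Gamma_j-(2^r-1)$ through its short and twin edges. This is at least $1/4$ by (7). Some arm is damaged because $T\ne T_0$. $\square$

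### A.2 Proof of Inconsistency (Theorem 1)

The parameters for $r=1$ were checked in Section 5. For general $r$, take

$$\delta_j=2^{r+3}\,16^{\max\{r+4-j,\,0\}},\qquad k=8r\delta_1,\qquad L=2^{r+3}k .$$

Then $\delta_1=2^{5r+15}$. Splitting the sum that defines $\Gamma_j$ at $i=r+4$ gives

$$\Gamma_j\ \le\ 2^{-j}\sum_{j<i\le r+4}\delta_i+\sum_{i>r+4}2^{r+3}\,2^{r-i}\ =\ 2^{-j}\sum_{j<i\le r+4}\delta_i+2^{r-1}.$$

Hence $\Gamma_0\le2\delta_1$, and $\Gamma_j\le\delta_j/30+\delta_j/16\le\delta_j/8$ for $j\ge1$. We now check the three conditions.

- Condition (7) holds because $\delta_j(1-2^{-j})/2-\Gamma_j\ge\delta_j/8\ge2^r$.
- Condition (5) holds because $L/2=4k2^r$ and $r\Gamma_0\le k/4$.
- Condition (6) holds in the stronger form

$$(k-r)/2\ \ge\ \tfrac72r\delta_1\ \ge\ r(2^r-1+\Gamma_0)+\tfrac14. \tag{13}$$

We have $\Lambda\le4kL+2km\delta_1\le m\,2^{O(r)}$. Taking $m=Cr$ for a large universal integer $C$ gives $4k\Lambda2^{r-m}\le1/16$. By Lemma 2, $T_0$ is an $r$-trap, and $n=2k(m+2)=O(r^2\,32^r)$.

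It remains to compare the splits. The only pairs of sibling leaves in $T^*$ are the pairs $\{s_a,t_a\}$. So each side of an internal split of $T^*$ contains such a pair, and no such pair is separated. An arm split of $T_0$ has a side with no anchor. A spine split $P_h$ separates the pair of arm $2k+1$ if $h\le2k$, and the pair of arm $2k$ if $h\ge2k$. Hence no internal split of $T_0$ belongs to $T^*$. $\square$

### A.3 Proof for Equal Edge Lengths (Theorem 2)

We subdivide the true edges and, in $T_0$, store the new leaves at the bottom of two very long arms.

**Construction.** Use $\delta$, $k$ and $L$ from Section A.2. Call arms $2k$ and $2k+1$ *special* and the others *ordinary*. Give each special arm $M=2m+4k$ spacers in place of $m$, and give its twin edge length one. The total length of the long and short edges still satisfies $\Lambda\le m\,2^{O(r)}$. So we can again choose $m=O(r)$ with $4k\Lambda2^{r-m}\le1/16$.

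All edge lengths are integers. Subdivide each internal edge of $T^*$ into edges of length one, and attach a new leaf by an edge of length one to each new vertex. Each resulting internal edge inherits the type (long, short or twin) of the edge it came from. The number of internal edges is now

$$n-3\ \le\ \Lambda+2k\,2^{m+2k}\ \le\ 3k\,2^{m+2k}\ =\ 2^{2^{O(r)}}. \tag{14}$$

Let $e_0$ be the spine edge of the new $T^*$ immediately to the right of $b_{2k,M}$. Assign the new leaves on the right of $e_0$ to arm $2k$, and all other new leaves to arm $2k+1$.

The *tail* of a special arm consists of its tip and its assigned leaves. Give the tail the rooted topology induced by $T^*$ when $T^*$ is rooted at the last spacer of that arm. In $T_0$, replace the tip of each special arm by its tail. The sets $X_a$, $P_h$ and $A_{a,j}$ now include the tails. The values $\tau_a$ of ordinary arms are unchanged.

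**Accounting for the tails.** Fix $T$ with $1\le\Delta(T_0,T)\le r$, an internal true edge $e$, and a special arm $a$.

The whole tail of $a$ lies beyond its last spacer in $T^*$. So if $e$ lies between two spacers of $a$, the tail is on the same side as the last spacer, and we leave it there.

Otherwise all spacers of $a$ are on one side of $e$. Let $K$ be the set of leaves of the tail on the other side. By the choice of the tail's topology, $K$ is empty or a pendant subtree of $T_0$. If it is nonempty, move it to the side of the spacers using (9). Note that $c_K(T_0)=1\le c_K(T)$.

At least $M-r$ arm splits of $a$ are retained. Applying (3) to the smallest of them and the complement of the largest gives

$$w_T(K,X_a^c)\le2^{1+r-M}.$$

The leaves outside $K$ that were on its side all lie in $X_a^c$. There are two special arms, so by (14) the last terms in (9), summed over all edges, have total size at most

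$$3k\,2^{m+2k}\cdot2^{r+3-M}\le\tfrac1{16}.$$

For long and short edges, also move the ordinary tips as in Step 1 of Section A.1. The error from these moves is at most $4k\Lambda2^{r-m}\le1/16$.

After all the moves, the bipartition of a unit edge is as follows.

- For a long edge, it is the corresponding $P_h$.
- For a short edge, it is the corresponding $U_j$.
- For a twin edge of an ordinary arm, it is $\{s_a,t_a\}$.
- For the twin edge of a special arm, it is $\{s_a\}$, whose cost is constant.

Each bipartition occurs with multiplicity equal to the length of the original edge. Defining $R$ from these bipartitions as before, we obtain

$$\ell(T)-\ell(T_0)\ \ge\ R+\sum_K\bigl(c_K(T)-1\bigr)-\tfrac18, \tag{15}$$

where the sum runs over all the moved subsets of tails, and every term is nonnegative.

**Conclusion.** Steps 2 and 3 of Section A.1 use only that the arm splits are nested with $A_{j-1}=\{b_j\}\cup A_j$ and contain the tip. They therefore apply unchanged. Step 4 applies to the ordinary arms.

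Suppose a spine split or an arm split is lost. Step 5 applies, except that in its second case only $k-r$ opposite arms are guaranteed to be both ordinary and undamaged. By (13) this is enough, so $R\ge1/4$.

Otherwise $R\ge0$, and $T$ has lost a split $K$ with $|K|\ge2$ that is a pendant subtree of a tail, possibly the whole tail. This set is moved for the true edge just above the last common ancestor of $K$, in the rooting used to define that tail. By Lemma 1(c), the sum in (15) is at least $1/2$.

In both cases $\ell(T)-\ell(T_0)\ge1/8$. Finally, the tails contain no anchors, and the only sibling pairs of $T^*$ are still the pairs $\{s_a,t_a\}$. The last paragraph of Section A.2 then shows that $T_0$ and $T^*$ share no internal split. $\square$

### A.4 Proof of the Improving Move (Theorem 3)

Put $\varepsilon=2^{-h}\log_2n$, so that $\varepsilon\le f/(40D)$. Note that $h\ge2$. We use the following lemma, proved in Section B.2.

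**Lemma 3.** *In a tree with at most $n$ leaves, consider disjoint pendant subtrees whose roots are pairwise more than $2h$ edges apart. Suppose each of them lies within one side of an edge $e$. Call one of them shallow if its root has depth less than $h$ in its side. Then at most one is shallow, and on each side those that are not shallow have total mass at most $\varepsilon$.*

In particular, if $x$ and $y$ are the fractions of their union on the two sides, then $\min\{x,y\}\le\varepsilon$. Hence

$$xy\le\varepsilon(x+y). \tag{16}$$

Root $T$ and $T^*$ at leaf $1$. A *clade* is a pendant subtree not containing this leaf. The *pieces* of a true clade $S$ are the maximal clades of $T$ contained in $S$. These are the lineages counted in the deep coalescence cost of Maddison (1997). Call $S$ *crowded* if two of its pieces have roots at most $2h+1$ edges apart.

We use one observation twice. A rooted binary tree with at least three leaves has three leaves that are pairwise at most four edges apart, namely below the grandparent of a deepest leaf. If the leaves have two colors, two of these three have the same color.

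**Step 1: a crowded clade exists.** Let $S_1$ be a maximal true clade that is not a clade of $T$, and let $S_2$ be its sibling in $T^*$. Then $S_1\cup S_2$ is a clade of $T$. Contract each piece of $S_1$ and of $S_2$ in this clade to a leaf. There are at least three such leaves, so the observation shows that $S_1$ or $S_2$ is crowded.

**Step 2: the move.** Let $S$ be a minimal crowded clade. It has more than one piece, so its true edge is internal. Let $Z,Z'$ be two of its pieces at distance at most $2h+1$. They are not siblings in $T$, by maximality.

Obtain $T'$ by pruning $Z$ and regrafting it on the edge above $Z'$. Only the edges between the parents of $Z$ and $Z'$ change their splits, so $\Delta(T,T')\le2h-1$.

For a true clade $C$, define the following fractions of $C$:

- $z$ and $z'$ are its fractions in $Z$ and $Z'$;
- $p$ and $q$ are its fractions in the other two pendant subtrees at the parent of $Z$;
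- $y=(p+q)/2$ is its fraction in the side opposite to $Z$ in $T$;
- $y'$ is its fraction in the side opposite to $Z'$ in $T-Z$.

Since $T'-Z=T-Z$, Lemma 1(b) gives

$$c_C(T')-c_C(T)=(z-z')(z-y')-(z-p)(z-q). \tag{17}$$

If $C\supseteq S$ or $C\cap S=\emptyset$, then $z=z'\in\{0,1\}$, and (17) is nonpositive.

**Step 3: smaller clades lose little.** Let $C\subsetneq S$. Expanding (17) and dropping nonpositive terms bounds it by $2zy+z'y'$.

The clade $C$ is not crowded. Its pieces are more than $2h+1$ edges apart in $T$, and those outside $Z$ are more than $2h$ edges apart in $T-Z$. Each piece is contained in $Z$ or disjoint from it, and likewise for $Z'$. So (16) applies to the edge above $Z$ in $T$ and to the edge above $Z'$ in $T-Z$. This gives

$$c_C(T')-c_C(T)\le\varepsilon\,(2z+2y+z'+y').$$

Write $\lambda_C$ for the length of the true edge above $C$. The internal true clades containing a given leaf correspond to a path of internal edges. Hence $\sum_C\lambda_C\,\mu(C)\le D$ for every probability measure $\mu$ on the leaves, where the sum is over internal clades. Each of $z,y,z',y'$ is such a measure as a function of $C$. The clades $C\subsetneq S$ therefore increase the score by at most $6\varepsilon D$ in total.

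**Step 4: the clade $S$ gains.** For $C=S$, expression (17) equals $-(1-p)(1-q)\le-(1-2y)$.

Let $C_1,C_2$ be the children of $S$ in $T^*$. Neither is crowded. Their pieces inside $Z$ partition $Z$, so by the observation there are at most two of these pieces. One of them, say a piece of $C_1$, has depth at most one in $Z$ and is therefore shallow. By Lemma 3, the fraction of $C_1$ in the side opposite to $Z$ is at most $\varepsilon$.

That side contains at most one shallow piece of $C_2$. Such a piece has depth at least two. Indeed, the two subtrees at depth one are the sibling of $Z$, which is not contained in $S$, and the subtree containing leaf $1$. So the fraction of $C_2$ in that side is at most $1/4+\varepsilon$.

Thus $y\le1/4+2\varepsilon$, and $c_S$ decreases by at least $1/2-4\varepsilon$. Combining Steps 2–4 with (4) and $f\le\lambda_S\le D$,

$$\ell(T)-\ell(T')\ \ge\ \lambda_S\bigl(\tfrac12-4\varepsilon\bigr)-6\varepsilon D\ \ge\ \frac f2-10\varepsilon D\ \ge\ \frac f4.\qquad\square$$

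## Appendix B: Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

(a) By (3), $w_T(Z_a,Z_a^c)=1$ for each $a$. Sum over $a$, and subtract $w_T(Z_a,Z_b)$ for every ordered pair $a\ne b$.

(b) For any symmetric array $d$, let $d(A,B)$ be the average of $d_{ij}$ over leaves of the rooted trees $A$ and $B$, weighted by their masses. In $T$, the pairs between any two of $Z,P,Q$ contribute half of the corresponding average to (2). In $T-Z$, the pairs between $P$ and $Q$ contribute $d(P,Q)$. Hence

$$\ell(T)=\ell(T-Z)+\sum_{\substack{i<j\\ i,j\in Z}}2^{1-\tau_{ij}}d_{ij}+\tfrac12\bigl[d(Z,P)+d(Z,Q)-d(P,Q)\bigr]. \tag{18}$$

Take $d_{ij}$ to be the indicator that $S$ separates $i$ from $j$. Then $d(Z,P)=z+p-2zp$, and similarly for the other two averages. The last term of (18) becomes $z(1-z)+(z-p)(z-q)$, which proves the claim.

(c) If $Z$ is a leaf, then $z\in\{0,1\}$ and $(z-p)(z-q)\ge0$. So deleting a leaf does not increase $c_S$. If $S$ is a split of $T$, then $c_S(T)=1$ by (a).

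Otherwise $S$ is incompatible with some split of $T$, because the splits of a binary tree form a maximal compatible family. So there are $i,i'\in S$ and $j,j'\notin S$ on which $T$ induces the quartet $ij\,|\,i'j'$. By (a), the cost of $S$ on this quartet is $2-2^{2-3}=3/2$. $\square$

### B.2 Proof of Lemma 3

Two sh�allow subtrees would have roots at most $2h-1$ edges apart, so at most one is shallow.

On one side of $e$, map the root of each subtree that is not shallow to its ancestor $h$ levels higher. These ancestors are internal vertices. They are distinct because the roots are more than $2h$ edges apart, and each has $2^h$ times the mass of the corresponding root.

The total mass of all internal vertices equals the expected depth of a leaf drawn according to its mass. This is the entropy of that leaf in bits, so it is at most $\log_2n$. The roots therefore have total mass at most $2^{-h}\log_2 n=\varepsilon$. $\square$

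### B.3 Proof of Corollary 1

(a) By (18), the change of score under an SPR move is a sum of six averages of distances, each with coefficient $\pm1/2$. Replacing $d$ by $\hat d$ alters this change by at most $3f/24=f/8$. By Theorem 3, each $T\ne T^*$ therefore has a neighbor $G(T)$, reached by a short regraft, with

$$\hat\ell(G(T))\le\hat\ell(T)-f/8. \tag{19}$$

It follows that $T^*$ is the unique minimizer of $\hat\ell$, and the only tree at which a descent can stop.

The weights in (2) sum to $n/2$, and the edges incident to leaves contribute a constant. So the values of $\hat\ell$ lie in an interval of length at most $nD/2+nf/24\le nD$. Together with (19), this gives the bound of $8nD/f$ moves.

(b) We use the canonical path bound of Sinclair (1992). Consider a lazy reversible chain $P$ with one path chosen for each ordered pair of states. Suppose the paths have at most $H$ edges, and suppose that for every directed edge $(x,x')$,

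$$\sum_{(u,v)\text{ routed through }(x,x')}\pi(u)\pi(v)\ \le\ \rho\,\pi(x)P(x,x').$$

Then the $\eta$-mixing time is at most $\rho H\,\bigl(\log(1/\min_x\pi(x))+\log(1/\eta)\bigr)$.

Following Yang et al. (2016), we route all paths through the spanning tree formed by the edges $\{T,G(T)\}$. By part (a), $H\le16nD/f$.

Let $\mathcal D(T)$ consist of $T$ and all trees that reach $T$ under iteration of $G$. By (19) and the choice of $\beta$, we have $\pi(T)\le B^{-2}\pi(G(T))$. Each tree has at most $B$ preimages under $G$. Therefore

$$\pi(\mathcal D(T))\ \le\ \pi(T)\sum_{j\ge0}B^{-j}\ =\ \frac{\pi(T)}{1-1/B}.$$

Taking $T=T^*$ gives $\pi(T^*)\ge1-1/B$, and hence $\min_T\pi(T)\ge e^{-\beta nD}/2$.

In either direction, the paths through $\{T,G(T)\}$ have total weight at most $\pi(\mathcal D(T))\le2\pi(T)$. Also $\pi(T)P(T,G(T))=\pi(T)/(2B)$. Thus $\rho\le4B$, and the stated bound follows. $\square$
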